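# Two Factors Suffice: Nearly Tight Parameter Bounds for Fitting Structured Layers via Second-Order Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structured layers such as ZipMoE represent far more than a low-rank factorization of the same size. We ask how many parameters are needed to *guarantee* their least squares test error by local optimization. We consider deterministic pipelines that train an adaptive sequence of polynomial models. Each stage may stop at any approximate second-order stationary point, and the cost is the total number of parameters over all stages. For every matrix family closed under scaling, we show that this cost is governed by one semidefinite quantity, the *spectral dimension*. The upper and lower bounds agree up to factors polylogarithmic in the dimension and the degree, and up to a polynomial dependence on the accuracy. With the same losses, every such pipeline can be replaced by one that trains only two-factor models with weight decay. For every Einsum layer with a fixed number of factors, we compute the cost up to logarithms: it is the size of the cheapest way to merge the factors into two. For $d\times d$ ZipMoE layers with $K\times K$ blocks and rank $r\le d/K$, it is $Kdr$ up to logarithms, although ZipMoE-I has only $2dr+K^2$ parameters.

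## 1 INTRODUCTION

Dense linear layers account for much of the memory and computation of large models, and many structured replacements have been proposed. Low-rank, Kronecker and Monarch layers use two trainable factors. Butterfly, tensor-train and BLAST layers use three or more, and can represent more per parameter.

ZipMoE (Chen et al., 2026) is a clean example of what a third factor offers. It cuts a rank-$r$ product into $K\times K$ blocks and rescales each block. The $K^2$ extra scalars raise the attainable rank from $r$ to $Kr$. In least squares regression, they can multiply the reduction in test error by $K$.

That comparison is between two infima over the parameters. For low-rank factorization, the infimum is also what local optimization finds. ZipMoE has no such property: Section 4 exhibits a local minimum that loses a factor of order $K$. This might be an accident of the parameterization, which a regularizer, a deeper model or a training schedule could repair cheaply. Chen et al. leave optimization, stacking, adaptive choices of $K$ and $r$, and the comparison with other structured layers as open directions. We study the question behind all four: **how many parameters does it take to reach the test error of a structured family by local optimization, when the architecture and the schedule are unrestricted?**

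We answer it for guarantees that hold for every target and at every approximate second-order stationary point. Models are polynomial in their parameters, schedules are deterministic, and parameters are summed over stages. The paper makes three contributions.

- **A characterization for every family.** For any family closed under scaling, the cost is determined by its spectral dimension (Theorem 1). The losses are polylogarithmic in the dimension and the degree, and polynomial in the accuracy. The upper bound uses only two-factor models, so depth and weight tying give no further saving.
- **A formula for every Einsum layer.** With a fixed number of factors, the cost is, up to logarithms, a minimum over the ways to split the factors into two groups (Theorem 2). One stage attains it. Far below this cost, every pipeline can lose almost all of a target that nearly belongs to the family.
- **The cost of ZipMoE.** For square layers with $Kr\le d$, all three variants cost $Kdr$ parameters up to logarithms. At every smaller budget, ordinary low-rank factorization guarantees as large a fraction of ZipMoE's error reduction as any pipeline, again up to logarithms (Corollary 1).

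Section 2 discusses earlier work, Section 3 states the results, and Section 4 gives two examples. Sections 5 and 6 summarize the results and their limits. The supplementary material contains the proofs of both theorems.

## 2 RELATED WORK

Our results connect structured layers with the theory of nonconvex landscapes.

**Structured Layers.** Projection onto Monarch matrices reduces to blockwise singular value decompositions (Dao et al., 2022). Le et al. (2023) study when two-factor problems with fixed supports have spurious valleys. BLAST (Lee et al., 2024) has the same form as ZipMoE-II. Potapczynski et al. (2024) organize many layers as Einstein summations. Merging factors into two groups is the familiar operation of unfolding a tensor (Mu et al., 2014). Our contribution here is the matching lower bound.

**Benign Landscapes and Their Limits.** Many two-factor problems have no bad second-order points (Baldi and Hornik, 1989; Boumal et al., 2016; Ge et al., 2017), and perturbed gradient descent finds approximate second-order points (Jin et al., 2017). Lower bounds on the necessary size usually fix the parameterization, as for Burer–Monteiro factorizations (Waldspurger and Waters, 2020) and shallow networks (Venturi et al., 2019).

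Closest to our work, Levin et al. (2024) show that multilinear parameterizations with three or more factors can have second-order points that are not stationary for the underlying problem. Their obstruction concerns these parameterizations and does not bound the size of a replacement. Furman et al. (2026) show that favorable local minima in tensor networks can coexist with worst-case hardness. Yarotsky (2024) studies which targets gradient flow can learn with few parameters.

A classical architecture-independent argument is Kuiper's (1970) count of first and second derivatives. For $d\times d$ targets, that count gives only $\Omega(d)$ parameters, whatever the family. Spectral dimension is related in spirit to semidefinite lifts (Gouveia et al., 2013), but it also charges for a matrix variance.

**Techniques.** The lower bound is a resisting-oracle argument (Nemirovski and Yudin, 1983). It uses the Kac–Rice change of variables (Azaïs and Wschebor, 2009), which Ben Arous et al. (2019) applied to a specific tensor landscape. The upper bound averages a second-order condition over the columns of a factorization, as in Mei et al. (2017). The Einsum formula uses the iterated noncommutative Khintchine inequality (Haagerup and Pisier, 1993; Bandeira et al., 2025).

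## 3 MAIN RESULT

### 3.1 Model Description

**Test Error.** We identify $d_2\times d_1$ matrices with $\mathbb R^N$, where $N=d_1d_2$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\Pi_F$ for orthogonal projection onto $F$. The symbol $C$ denotes absolute constants.

For a target $W$ and inputs $x\sim\mathcal N(0,I)$, the test error of $\hat W$ is $\mathbb E\|\hat Wx-Wx\|^2=\|\hat W-W\|^2$. A *family* is a set $\mathcal Y\subseteq\mathbb R^N$ that contains a nonzero element and is closed under multiplication by real scalars. Its best test error is

$$R_{\mathcal Y}(W)=\inf_{Y\in\mathcal Y}\|Y-W\|^2=\|W\|^2-\|W\|_{\mathcal Y}^2,\qquad \|W\|_{\mathcal Y}=\sup_{Y\in\mathcal Y,\ \|Y\|=1}\langle Y,W\rangle .$$

**Stages.** A *stage* with $p\ge1$ parameters consists of a polynomial map $\Phi:\mathbb R^p\to\mathbb R^N$, a nonnegative polynomial regularizer $\Omega$, and a tolerance $\delta>0$. Its loss is

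$$L_W(\theta)=\tfrac12\|\Phi(\theta)-W\|^2+\Omega(\theta).\tag{1}$$

An answer $\theta$ is *legal* for $W$ if

$$\|\nabla L_W(\theta)\|\le\delta\qquad\text{and}\qquad\nabla^2L_W(\theta)\succeq-\delta I.\tag{2}$$

The tolerance may be arbitrarily small at no cost. A stage is *two-factor* if $\Phi(U,V)=\mathcal L(UV^\top)$ for a fixed linear map $\mathcal L$, and $\Omega=\frac\lambda2(\|U\|^2+\|V\|^2)$.

**Pipelines.** A *pipeline* chooses each stage as an arbitrary deterministic function of the earlier answers. It eventually stops and outputs an arbitrary function $\hat W$ of all the answers. It has no other access to $W$.

A pipeline has *budget* $P$ if, on every run, its stages have at most $P$ parameters in total. It has *degree* $D\ge2$ if all its losses have degree at most $D$. It is *$\varepsilon$-competitive with $\mathcal Y$* if

$$\|\hat W-W\|^2\le R_{\mathcal Y}(W)+\varepsilon$$

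for every $W$ with $\|W\|\le1$ and every run whose answers are legal for $W$. The output need not belong to $\mathcal Y$.

**Remark 1.** Stages include products of structured layers at any depth, with any weight tying. They also include networks $f_\theta(x)$ with polynomial activations. Indeed, $\frac12\mathbb E\|f_\theta(x)-Wx\|^2$ has the form (1) with $\Phi(\theta)=\mathbb E[f_\theta(x)x^\top]$ and $\Omega(\theta)=\frac12\mathbb E\|f_\theta(x)-\Phi(\theta)x\|^2$. Pipelines include greedy residual fitting, layerwise training, and changes of architecture between stages.

### 3.2 A Characterization for Every Family

A *pencil of size $s$* is a linear map $\mathcal A$ from $\mathbb R^N$ to the symmetric $s\times s$ matrices. Its *variance* is

$$v(\mathcal A)=\Big\|\sum_{c=1}^N\mathcal A(e_c)^2\Big\|_{\rm op}.$$

The variance does not depend on the orthonormal basis $(e_c)$. It does not increase when $\mathcal A$ is replaced by $\mathcal A\circ\Pi_F$.

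**Definition 1 (Spectral dimension).** For $\varepsilon\ge0$, let $\operatorname{sd}_\varepsilon(\mathcal Y)$ be the least integer $s\ge1$ for which some pencil of size $s$ and variance at most $s$ satisfies

$$\|W\|_{\mathcal Y}\le\|\mathcal A(W)\|_{\rm op}+\varepsilon\|W\|\qquad\text{for all }W\in\mathbb R^N.\tag{3}$$

Smaller pencils can be padded with zeros. The basic example is the dilation $\operatorname{dil}(W)=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$ of an $m\times m'$ matrix. It has size $m+m'$, variance $\max\{m,m'\}$, and operator norm $\|W\|_{\rm op}$. Viewing $W$ as a column shows that $\operatorname{sd}_\varepsilon(\mathcal Y)\le N+1$ for every family.

**Theorem 1** (Characterization, **proof in Supplementary Material**). *Let $\mathcal Y\subseteq\mathbb R^N$ be a family and let $0<\varepsilon\le1/2$.*

*(i)* Lower Bound: *If a pipeline of budget $P\ge1$ and degree $D$ is $\varepsilon^2$-competitive with $\mathcal Y$, then*
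$$\operatorname{sd}_{5\varepsilon}(\mathcal Y)\le C\,P\log(ND).$$

*(ii)* Upper Bound: *Let $s=\operatorname{sd}_\varepsilon(\mathcal Y)$ and $\ell=\lfloor\log_2s\rfloor+1$. There is a $6\varepsilon$-competitive pipeline with at most $\ell^2$ stages, all two-factor, and budget $Cs\ell^6/\varepsilon^2$.*

*(iii)* Two Factors Suffice: *If $\varepsilon\le1/10$ and a pipeline as in (i) exists, then there is a $30\varepsilon$-competitive pipeline with only two-factor stages and budget*
$$C\,\varepsilon^{-2}P\log(ND)\log^6(2N).$$

**Remark 2.** The family needs no algebraic structure. The degree enters only through $\log D$, so even models of depth polynomial in $N$ save only a polylogarithmic factor at fixed accuracy. Item (i) says that every guarantee of this kind gives rise to an eigenvalue inequality of the form (3). Item (ii) turns any such inequality back into a training procedure. It uses nearly $s$ parameters, although the matrix $\mathcal A(W)$ has $s^2$ entries.

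### 3.3 Theoretical Comparison: Einsum Layers

Let $\mathcal I$ be a finite set of indices, each with a finite range. For $J\subseteq\mathcal I$, let $n(J)$ be the number of joint assignments to $J$. An *Einsum family with $k$ factors* is specified by sets $I_1,\dots,I_k$ that cover $\mathcal I$, and by a set $O\subseteq\mathcal I$ of output indices. Its members are the arrays

$$Y_\omega=\sum_{\alpha:\ \alpha|_O=\omega}\ \prod_{f=1}^kX^f_{\alpha|_{I_f}},\tag{4}$$

where $\alpha$ ranges over assignments to $\mathcal I$ and the factors $X^f$ are arbitrary real arrays. Put $N=n(O)$ and $M=n(\mathcal I)$.

A *cut* is a set $S\subseteq[k]$, possibly empty. Let $I=\bigcup_{f\in S}I_f$ and $I'=\bigcup_{f\notin S}I_f$, and define

$$b_S=n(O\cap I\cap I'),\quad m_S=n(O\setminus I'),\quad m'_S=n(O\setminus I),\quad \rho_S=n\big((I\cap I')\setminus O\big).$$

After the factors on each side of the cut are merged, $Y$ consists of $b_S$ matrices of size $m_S\times m'_S$, each of rank at most $\rho_S$. We define the *merge cost* as

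$$\mu=\min_{S\subseteq[k]}\ b_S\,\rho_S\max\{m_S,m'_S\}.$$

The empty cut shows that $\mu\le N$.

**Theorem 2** (Cost of Einsum layers, **proof in Supplementary Material**). *Let $\mathcal Y$ be an Einsum family with $k$ factors, and put $G=\big(72(k+1)\log(2M)\big)^k$.*

*(i)* Spectral Dimension: *For $0\le\varepsilon\le1/2$, we have $\mu/(4G)\le\operatorname{sd}_\varepsilon(\mathcal Y)\le2\mu$.*

*(ii)* Merging Is Enough: *For every $\varepsilon>0$, a single two-factor stage with at most $2\mu$ parameters and output $\hat W=\Phi(\theta)$ is $\varepsilon$-competitive with $\mathcal Y$.*

*(iii)* Smaller Pipelines Fail: *Consider any pipeline of budget $P\ge1$ and degree $D$, and suppose that*
$$\kappa=\frac{400\,G\,\big(1+2P\log(24ND)\big)}{\mu}<1.$$
*Then there are a target $W$ with $\|W\|\le1$ and a legal run such that*
$$R_{\mathcal Y}(W)\le\kappa\qquad\text{and}\qquad\|\hat W-W\|^2\ge1-\kappa.$$

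In particular, a $\frac12$-competitive pipeline must have $\kappa\ge1/4$. For fixed $k$, the optimal budget is therefore $\mu$ up to logarithmic factors. Table 1 lists some values.

| Family | Own parameters | Merge cost $\mu$ |
|---|---|---|
| Rank $r\le d$ | $2dr$ | $dr$ |
| Kronecker, two equal-sized factors | $2d$ | $d$ |
| Monarch | $2d^{3/2}$ | $d^{3/2}$ |
| ZipMoE-I, $Kr\le d$ | $2dr+K^2$ | $Kdr$ |
| ZipMoE-II (BLAST), $Kr\le d$ | $2dr+K^2r$ | $Kdr$ |
| Butterfly, $k$ factors of radix $q$, $d=q^k$ | $kdq$ | $d\,q^{\lceil k/2\rceil}$ |
| Tensor train, $k$ cores, bond $r\le n^{\lfloor k/2\rfloor}$ | at most $knr^2$ | $r\,n^{\lceil k/2\rceil}$ |

Table 1: Parameter counts and merge costs. Matrices are $d\times d$. In the last row, each core has an output index of size $n$.

**Remark 3.** The bad answers in Item (iii) satisfy more than (2). Each is a local minimum, with positive definite Hessian, of $L_W(\theta)+\frac\lambda2\|\theta-c\|^2$ for some $\|c\|\le1$. The construction allows $\lambda>0$ to be as small as desired.

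We now specialize to ZipMoE. Its $(i,j)$ block is $U_iM_{ij}V_j$, with $U_i\in\mathbb R^{d/K\times r}$ and $V_j\in\mathbb R^{r\times d/K}$. The matrix $M_{ij}$ equals $a_{ij}I_r$ in variant I, is diagonal in variant II, and is diagonal plus rank one in variant III.

**Corollary 1.** *Let $d\ge2$, let $K$ divide $d$, and let $Kr\le d$. Let $\mathcal Y$ be any of the three ZipMoE families.*

*(i) Consider a pipeline of budget $P\ge1$ and degree $D$, and suppose that*
$$\kappa=C\,\frac{P}{Kdr}\,\log(dD)\log^3d<1.$$
*Then some target with $\|W\|\le1$ and $R_{\mathcal Y}(W)\le\kappa$ has a legal run with test error at least $1-\kappa$.*

*(ii) Let $1\le q\le Kr$ and $\varepsilon>0$. One stage of ordinary rank-$q$ factorization, with $P=2dq$ parameters and suitable weight decay and tolerance, guarantees*
$$\|W\|^2-\|\hat W-W\|^2\ \ge\ \frac{P}{2Kdr}\big(\|W\|^2-R_{\mathcal Y}(W)\big)-\varepsilon$$
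*for every $\|W\|\le1$ and every legal answer.*

*Proof of Corollary 1.* ZipMoE-I is the Einsum family $Y_{ix,jy}=\sum_hU_{ixh}\,a_{ij}\,V_{jyh}$, with $k=3$ and $M=d^2r\le d^3$. Cutting off $U$ gives $K$ matrices of size $d/K\times d$ and rank at most $r$, at cost $Kdr$. Cutting off $V$ costs the same. Cutting off $a$ costs $d^2$, as does the empty cut. Hence $\mu=Kdr$. Since variants II and III contain variant I, Item (i) follows from Theorem 2(iii).

Every ZipMoE matrix has rank at most $Kr$, so $\|W\|^2-R_{\mathcal Y}(W)\le\sum_{l\le Kr}\sigma_l^2(W)$. The first $q$ terms carry at least a $q/(Kr)$ fraction of this sum. Lemma 5 in the supplementary material, applied to one block, now gives Item (ii). □

Thus the best fraction of ZipMoE's error reduction that can be guaranteed with budget $P$ is $P/(Kdr)$, up to logarithms, for $2d\le P\le2Kdr$. When $K^2\le dr$, this fraction is about $1/K$ at ZipMoE-I's own budget. Up to logarithms, the factor $K$ gained in representation is lost in the guarantee.

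Chen et al. (2026, Theorem 2) bound the error of ZipMoE-I from below by the error of truncating every block to rank $r$, and give special cases of equality. The blockwise model has $2Kdr$ parameters, and by Lemma 5 local optimization reaches its error. Corollary 1 shows that this relaxation is nearly the smallest one with that property.

## 4 EXAMPLES

### 4.1 A Bad Local Minimum of ZipMoE-I

**Setup.** Let $r=1$ and $d/K\ge2$, and let $(s_{ij})$ be a Hadamard matrix of order $K>4$. Take the target with blocks $W_{ij}=\tau e_1e_1^\top+s_{ij}e_2e_2^\top$, where $\tau=2/\sqrt K$. No regularizer is used.

**Result.** For unit vectors $u_i,v_j$ and optimal $a_{ij}$, the reduction in error is $\sum_{i,j}(u_i^\top W_{ij}v_j)^2$. Let $x_i$ and $y_j$ be the components of $u_i$ and $v_j$ orthogonal to $e_1$. Near $u_i=v_j=e_1$, the reduction equals

$$4K-\tau^2K\big(\|x\|^2+\|y\|^2\big)+2\tau\sum_{i,j}s_{ij}x_{i2}y_{j2}+O\big((\|x\|+\|y\|)^4\big).$$

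The matrix $(s_{ij})$ has operator norm $\sqrt K<\tau K$, so the quadratic part is negative definite. We have found a local minimum of the loss with reduction $4K$. The choice $u_i=v_j=e_2$ achieves $K^2$.

### 4.2 One Active Expert

**Setup.** Let $W$ consist of $E$ blocks of size $n\times n$. Let $\mathcal Y$ contain the arrays with at most one nonzero block, of rank at most $r$.

**Result.** The pencil $\sqrt r\bigoplus_j\operatorname{dil}(W_j)$ satisfies (3) with $\varepsilon=0$. Hence $\operatorname{sd}_0(\mathcal Y)\le n\max\{2E,r\}$. At fixed accuracy, Theorem 1(ii) gives a pipeline with $n(E+r)$ parameters up to logarithms. Factorizing all blocks would use $2Enr$.

## 5 CONCLUSION

The number of parameters needed to represent a family can be much smaller than the number needed to guarantee its test error by local optimization. For deterministic polynomial pipelines, the second number is characterized by the spectral dimension, and two-factor models nearly attain it. For Einsum layers with a fixed number of factors, it can be read off the index sets. For ZipMoE, it is, up to logarithms, the cost of the rank-$Kr$ factorization that the layer was designed to avoid.

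## 6 LIMITATIONS AND FUTURE WORK

The lower bounds concern the worst legal answer. They do not show that a particular optimizer fails from a random initialization, and they do not contradict the experiments of Chen et al. (2026). They show that an analysis based only on (2) cannot establish the full advantage for all targets. The constants and logarithms make the bounds asymptotic, so they say little about small $K$.

The hard target may depend on the pipeline, including any random seed. Some such restriction is needed when the read-out is arbitrary, because a random linear sketch followed by exhaustive search would otherwise qualify as a pipeline. The same distinction arises in compressed sensing (Cohen et al., 2009). Parameters are counted again whenever they are retrained. Nonsmooth activations and other losses are not covered.

Three questions remain. Can Theorem 1(ii) be achieved in one stage with output $\Phi(\theta)$? Can the factor $G$ be reduced, so that Theorem 2 is informative for logarithmically many factors? Is there an average-case version for randomized pipelines and targets with Gaussian noise?

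## References

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1).

Bandeira, A. S., Lucca, K., Nizić-Nikolac, P., and van Handel, R. (2025). Matrix chaos inequalities and chaos of combinatorial type. In *STOC*.

Ben Arous, G., Mei, S., Montanari, A., and Nica, M. (2019). The landscape of the spiked tensor model. *Communications on Pure and Applied Mathematics*, 72(11).

Boumal, N., Voroninski, V., and Bandeira, A. S. (2016). The non-convex Burer–Monteiro approach works on smooth semidefinite programs. In *NeurIPS*.

Chen, L., Axiotis, K., Fu, G., Wang, K., Bateni, M., and Mirrokni, V. (2026). ZipMoE: A theoretically-grounded mixture of experts approach for parameter-efficient deep learning. In *AISTATS*.

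Cohen, A., Dahmen, W., and DeVore, R. (2009). Compressed sensing and best $k$-term approximation. *Journal of the American Mathematical Society*, 22(1).

Dao, T., Chen, B., Sohoni, N. S., et al. (2022). Monarch: Expressive structured matrices for efficient and accurate training. In *ICML*.

Furman, Z., Wäldchen, S., Bei, Y., and Hodgkinson, L. (2026). Benign loss landscapes can coexist with worst-case hardness. *arXiv:2609.13057*.

Ge, R., Jin, C., and Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems: A unified geometric analysis. In *ICML*.

Gouveia, J., Parrilo, P. A., and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2).

Haagerup, U. and Pisier, G. (1993). Bounded linear operators between $C^*$-algebras. *Duke Mathematical Journal*, 71(3).

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

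Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., and Jordan, M. I. (2017). How to escape saddle points efficiently. In *ICML*.

Kuiper, N. H. (1970). Minimal total absolute curvature for immersions. *Inventiones Mathematicae*, 10.

Le, Q.-T., Riccietti, E., and Gribonval, R. (2023). Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM Journal on Matrix Analysis and Applications*, 44(2).

Lee, C., Kwon, S. M., Qu, Q., and Kim, H.-S. (2024). BLAST: Block-level adaptive structured matrices for efficient deep neural network inference. In *NeurIPS*.

Levin, E., Kileel, J., and Boumal, N. (2024). The effect of smooth parametrizations on nonconvex optimization landscapes. *arXiv:2207.03512*.

Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. I. (2017). Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In *COLT*.

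Mu, C., Huang, B., Wright, J., and Goldfarb, D. (2014). Square deal: Lower bounds and improved relaxations for tensor recovery. In *ICML*.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Potapczynski, A., Qiu, S., Finzi, M., et al. (2024). Searching for efficient linear layers over a continuous space of structured matrices. *arXiv:2410.02117*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2).

Venturi, L., Bandeira, A. S., and Bruna, J. (2019). Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research*, 20.

Waldspurger, I. and Waters, A. (2020). Rank optimality for the Burer–Monteiro factorization. *SIAM Journal on Optimization*, 30(3).

Yarotsky, D. (2024). Learnability of high-dimensional targets by two-parameter models and gradient flow. *arXiv:2402.17089*.

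## A PROOF OF THEOREM 1

For the lower bound, we construct one run that is legal for a large set of targets. This set is defined by a linear matrix inequality, and its Gaussian measure controls the variance of the associated pencil. For the upper bound, we use second-order points to estimate $\mathcal A(W)$ block by block.

### A.1 Two Gaussian Lemmas

On a Euclidean space, let $g$ be a standard Gaussian vector, and let $\gamma_1$ and $\gamma_2$ be the laws of $g$ and $2g$. Gaussian hypercontractivity (Janson, 1997, Chapter 5) states that $\|h(g)\|_{L^4}\le3^{P/2}\|h(g)\|_{L^2}$ for every polynomial $h$ of degree at most $P$. By Hölder's inequality,

$$\|h(g)\|_{L^2}\le3^P\|h(g)\|_{L^1}.\tag{5}$$

**Lemma 1.** *Let $h$ be a polynomial of degree at most $P$ on a space of dimension $n\le N$. Then*
$$\|h\|_{L^2(\gamma_1)}\le\sqrt e\,(6N)^P\|h\|_{L^1(\gamma_2)}.$$

*Proof.* We may assume $n\ge1$. The function $\psi(u)=\mathbb E\,h(ug)^2$ is a polynomial of degree at most $2P$. For $u\in[2n/(n+1),2]$, the density of $ug$ is at most $(2/u)^n\le e$ times that of $2g$. Hence $0\le\psi\le e\psi(2)$ on this interval.

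The increasing affine map of the interval onto $[-1,1]$ sends $1$ to $-n$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $2P$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2n)^{2P}$ at $-n$. Therefore $\psi(1)\le e(2n)^{2P}\psi(2)$. Take square roots and apply (5) to $h(2g)$. □

**Lemma 2.** *Let $H(\nu)=H(0)+B(\nu)$ be an affine map from a Euclidean space to symmetric matrices. Suppose that $\mathcal C=\{\nu:H(\nu)\succ0\}$ has measure $\gamma_1(\mathcal C)=e^{-\beta}>0$. Then there are $\nu_0\in\mathcal C$ with $\|\nu_0\|^2\le2\beta$ and a subspace $F_0$ of codimension at most $16\beta$ such that*
$$x\mapsto H(\nu_0)^{-1/2}B(\Pi_{F_0}x)H(\nu_0)^{-1/2}$$
*has variance at most $8$.*

*Proof.* Gaussians maximize entropy for a given covariance. Hence a law $\pi$ with mean $m$ and covariance $\Sigma$ satisfies

$$2\,\mathrm{KL}(\pi\,\|\,\gamma_1)\ \ge\ \|m\|^2+\operatorname{tr}(\Sigma-I-\log\Sigma)\ \ge\ \|m\|^2+\|I-\Sigma^{1/2}\|^2.\tag{6}$$

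The second step uses $\log u\le2(\sqrt u-1)$.

Let $\nu$ and $\nu'$ be independent samples from $\gamma_1$ conditioned on $\mathcal C$. Each has divergence $\beta$ from $\gamma_1$. Their mean $\nu_0$ lies in the open convex set $\mathcal C$, and (6) gives $\|\nu_0\|^2\le2\beta$.

Put $X=(\nu+\nu')/2$ and $Z=(\nu-\nu')/\sqrt2$. The pair $(\sqrt2X,Z)$ is an orthogonal image of $(\nu,\nu')$, so it has divergence $2\beta$ from a standard Gaussian. Given $X$, the law of $Z$ is symmetric. Let $\Sigma_X$ be its covariance. The chain rule and (6) give $\mathbb E\|I-\Sigma_X^{1/2}\|^2\le4\beta$.

By Jensen's inequality, $T=\mathbb E\,\Sigma_X^{1/2}$ satisfies $\|I-T\|^2\le4\beta$. Let $(f_c)$ be an orthonormal eigenbasis of $T$, and let $F_0$ be spanned by the $f_c$ with eigenvalue at least $1/2$. Its codimension is at most $16\beta$.

The two matrices $H(X)\pm B(Z)/\sqrt2$ equal $H(\nu)$ and $H(\nu')$, so both are positive definite. It follows that $B(Z)H(X)^{-1}B(Z)\preceq2H(X)$. Taking the expectation given $X$ yields

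$$\sum_cB(\Sigma_X^{1/2}f_c)\,H(X)^{-1}B(\Sigma_X^{1/2}f_c)\preceq2H(X).$$

For each vector $u$, the function $u^\top BH^{-1}Bu=\sup_y(2y^\top Bu-y^\top Hy)$ is jointly convex in $B$ and $H\succ0$. Jensen's inequality gives

$$\sum_cB(Tf_c)\,H(\nu_0)^{-1}B(Tf_c)\preceq2H(\nu_0).$$

Keep only the terms with $f_c\in F_0$, use that their eigenvalues are at least $1/2$, and conjugate by $H(\nu_0)^{-1/2}$. □

### A.2 One Run That Is Legal for Many Targets

**Lemma 3.** *Consider a pipeline of budget $P\ge1$ and degree $D$. Let $\Lambda=1+2P\log(24ND)$ and $\eta>0$. There exist*

- *a complete run, with output $\hat W$;*
- *a target $W_0$ with $\|W_0\|\le\eta$;*
- *a subspace $F$ of codimension at most $17\Lambda$, orthogonal to $W_0$ and $\hat W$;*
- *a pencil $\mathcal A=\mathcal A\circ\Pi_F$ of size $P$ and variance at most $16\Lambda/\eta^2$,*

*such that the run is legal for $W_0+X$ whenever $X\in F$ and $\|\mathcal A(X)\|_{\rm op}\le1$.*

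*Proof.* Put $\sigma=\eta/\sqrt{2\Lambda}$. We choose the answers one at a time.

**The invariant.** Suppose that the stages answered so far have $P'$ parameters in total. We maintain a subspace $F'$ of codimension at most $P'$, a vector $t\perp F'$, and an affine map $H$ from $F'$ to symmetric $P'\times P'$ matrices. They satisfy two conditions.

(a) The answers so far are legal for $\sigma(t+\nu)$ whenever $\nu\in F'$ and $H(\nu)\succeq0$.

(b) The integrals $I_1=\int_{F'}\mathbf 1[H\succ0]\det H\,d\gamma_1$ and $I_2=\int_{F'}|\det H|\,d\gamma_2$ satisfy
$$I_1>0\qquad\text{and}\qquad I_1\ge(4D)^{-P'}e^{3\|t\|^2/8}I_2.$$

Initially $F'=\mathbb R^N$, $t=0$, and $H$ is the empty matrix, with determinant $1$.

**Counting answers to the next stage.** Let the next stage have $p$ parameters and tolerance $\delta$. Write $L_\nu$ for its loss at the target $\sigma(t+\nu)$. Choose a ball $\mathcal B\subseteq F'$ that carries at least half of $I_1$.

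For $\lambda>0$, $\nu\in\mathcal B$ and $\|\xi\|\le\lambda$, the coercive function
$$L_\nu(\theta)+\tfrac\lambda2\|\theta\|^2-\langle\xi,\theta\rangle$$
has a global minimizer. Comparison with $\theta=0$ shows that every minimizer satisfies
$$\tfrac\lambda2\|\theta\|^2-\lambda\|\theta\|\le\sup_{\nu\in\mathcal B}L_\nu(0).$$
Hence $\lambda\|\theta\|\to0$ uniformly as $\lambda\to0$. Fix $\lambda$ so small that all these minimizers lie in $\Theta=\{\theta:\lambda(1+\|\theta\|)\le\delta\}$.

Define $\Psi_\nu(\theta)=\nabla L_\nu(\theta)+\lambda\theta$, with Jacobian $J_\nu(\theta)=\nabla^2L_\nu(\theta)+\lambda I$. Let $\varphi$ be the uniform probability density on $\{\|\xi\|\le\lambda\}$.

By Sard's theorem, almost every $\xi$ is a regular value of $\Psi_\nu$. For such $\xi$, a global minimizer solves $\Psi_\nu(\theta)=\xi$ and has $J_\nu(\theta)\succ0$. By Bézout's theorem, this equation has at most $D^p$ nonsingular solutions. The area formula therefore gives

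$$\int_\Theta\mathbf 1[J_\nu\succ0]\det J_\nu\;\varphi(\Psi_\nu)\,d\theta\ge1\quad(\nu\in\mathcal B),\qquad \int_\Theta|\det J_\nu|\;\varphi(\Psi_\nu)\,d\theta\le D^p\quad(\nu\in F').\tag{7}$$

**Choosing the answer.** We use the following averaging principle twice. If $f_1,f_2\ge0$, $\int f_1>0$, $\int f_2<\infty$ and $\int f_1\ge c\int f_2$, then some point has $f_1>0$ and $f_1\ge cf_2$.

Integrate the first inequality in (7) against $\mathbf 1[H\succ0]\det H\,d\gamma_1$, and the second against $|\det H|\,d\gamma_2$. The results are at least $I_1/2$ and at most $D^pI_2$, respectively. Exchange the order of integration and average over $\theta$. We obtain $\theta\in\Theta$ such that, with $\tilde H(\nu)=H(\nu)\oplus J_\nu(\theta)$,

$$\int_{F'}\mathbf 1[\tilde H\succ0]\det\tilde H\;\varphi(\Psi_\nu(\theta))\,d\gamma_1\ \ge\ \frac{I_1}{2D^pI_2}\int_{F'}|\det\tilde H|\;\varphi(\Psi_\nu(\theta))\,d\gamma_2,\tag{8}$$

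and the left side is positive. This $\theta$ is our answer.

**Restoring the invariant.** By (1), both $\Psi_\nu(\theta)$ and $J_\nu(\theta)$ are affine in $\nu$. Let $F''\subseteq F'$ be the kernel of the linear part of $\nu\mapsto\Psi_\nu(\theta)$. Let $E$ be its orthogonal complement in $F'$, so that $\dim E\le p$.

Write $\nu=z+\nu'$ with $z\in E$ and $\nu'\in F''$. The factor $\varphi(\Psi_\nu(\theta))$ depends only on $z$. On $E$, the density of $\gamma_2$ is $2^{-\dim E}e^{3\|z\|^2/8}$ times that of $\gamma_1$.

Let $I_1(z)$ and $I_2(z)$ be the integrals in (b) for the map $\nu'\mapsto\tilde H(z+\nu')$ on $F''$. Averaging (8) over $z$ gives a point with $\|\Psi_z(\theta)\|\le\lambda$, $I_1(z)>0$, and

$$\frac{I_1(z)}{I_2(z)}\ \ge\ \frac{2^{-p}e^{3\|z\|^2/8}}{2D^p}\cdot\frac{I_1}{I_2}\ \ge\ (4D)^{-p}e^{3\|z\|^2/8}\,\frac{I_1}{I_2}.$$

Replace $(F',t,H)$ by $(F'',\,t+z,\,\tilde H(z+\cdot))$. Condition (b) holds because $t\perp z$. For condition (a), the gradient of the new loss at $\theta$ is $\Psi_z(\theta)-\lambda\theta$, whose norm is at most $\lambda(1+\|\theta\|)\le\delta$. Its Hessian is at least $-\lambda I\succeq-\delta I$ whenever $\tilde H\succeq0$. The earlier answers remain legal because the old $H$ is a diagonal block of $\tilde H$.

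**After the last stage.** Let $e^{-\beta}=\gamma_1(\{H\succ0\})$, which is positive by (b). The polynomial $\det H$ has degree at most $P$. By Cauchy–Schwarz and Lemma 1,
$$I_1\le e^{-\beta/2}\sqrt e\,(6N)^PI_2.$$
Together with (b), this gives $\beta+\frac34\|t\|^2\le\Lambda$.

Apply Lemma 2 on $F'$, and put $W_0=\sigma(t+\nu_0)$. Then
$$\|W_0\|^2\le\sigma^2(\|t\|^2+2\beta)\le2\sigma^2\Lambda=\eta^2.$$
Let $F$ consist of the vectors of $F_0$ orthogonal to $W_0$ and $\hat W$. Its codimension in $\mathbb R^N$ is at most $P+16\Lambda+2\le17\Lambda$. Define
$$\mathcal A(X)=\sigma^{-1}H(\nu_0)^{-1/2}B(\Pi_FX)H(\nu_0)^{-1/2}.$$
Its variance is at most $8/\sigma^2=16\Lambda/\eta^2$. For $X\in F$,
$$H(\nu_0+X/\sigma)=H(\nu_0)^{1/2}\big(I+\mathcal A(X)\big)H(\nu_0)^{1/2}.$$
This matrix is positive semidefinite when $\|\mathcal A(X)\|_{\rm op}\le1$, so (a) shows that the run is legal for $W_0+X$. Finally, pad $\mathcal A$ to size $P$. □

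If $\|\mathcal A(X)\|_{\rm op}<1$, the last matrix is positive definite. Each answer is then a nondegenerate local minimum of the perturbed loss in Remark 3, with $c=\Psi_z(\theta)/\lambda$.

### A.3 Proof of Item (i)

Apply Lemma 3 with $\eta=\varepsilon$. Let $X\in F$ satisfy $\|X\|\le1/2$ and $\|\mathcal A(X)\|_{\rm op}\le1$. The target $W=W_0+X$ has norm at most $1$, and the run is legal for it. Since $F$ is orthogonal to $W_0$ and $\hat W$, competitiveness gives

$$\|X\|^2\le\|\hat W-W\|^2\le\|W\|^2-\|W\|_{\mathcal Y}^2+\varepsilon^2\le\|X\|^2+2\varepsilon^2-\|W\|_{\mathcal Y}^2.$$

Hence $\|X\|_{\mathcal Y}\le\|W\|_{\mathcal Y}+\|W_0\|\le(\sqrt2+1)\varepsilon\le\frac52\varepsilon$. By homogeneity and the triangle inequality, every $W\in\mathbb R^N$ satisfies

$$\|W\|_{\mathcal Y}\le\|\Pi_{F^\perp}W\|+\tfrac52\varepsilon\|\mathcal A(W)\|_{\rm op}+5\varepsilon\|W\|.$$

Write $\Pi_{F^\perp}W$ as a column in an orthonormal basis of $F^\perp$. The first two terms sum to at most the operator norm of

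$$2\operatorname{dil}(\Pi_{F^\perp}W)\ \oplus\ 5\varepsilon\,\mathcal A(W).$$

This pencil has size at most $17\Lambda+1+P$ and variance at most $400\Lambda$. Thus $\operatorname{sd}_{5\varepsilon}(\mathcal Y)\le\lceil400\Lambda\rceil$. □

### A.4 Proof of Items (ii) and (iii)

Let $\mathcal A$ have size $s$ and variance at most $s$, and satisfy (3). Assume $\|W\|\le1$. With $A_c=\mathcal A(e_c)$, define for $s\times s$ matrices $Z$

$$\mathcal A^*(Z)=\big(\langle A_c,Z\rangle\big)_{c\le N},\qquad\mathcal E(Z)=\sum_cA_cZA_c.$$

The map $\mathcal E$ is self-adjoint and preserves the semidefinite order. It satisfies $\mathcal E(I)\preceq sI$ and

$$\|\mathcal A^*(uv^\top)\|^2=u^\top\mathcal E(vv^\top)u=v^\top\mathcal E(uu^\top)v.$$

The next lemma estimates most of any prescribed block of $\mathcal A(W)$. Its cost does not depend on the shape of the block.

**Lemma 4.** *Let $\mathcal U,\mathcal V\subseteq\mathbb R^s$ be subspaces of dimensions $a,b\ge1$. Let $Q\ge2$ and $0<\zeta\le1$. There is a two-factor stage with at most $257Q^2s/\zeta^2$ parameters such that every legal answer determines*

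- *a subspace $\mathcal U_1\subseteq\mathcal U$ of codimension at most $a/Q$;*
- *a subspace $\mathcal V_1\subseteq\mathcal V$ of codimension at most $b/Q$;*
- *a vector $X\in\mathbb R^N$ with $\|\Pi_{\mathcal U_1}\mathcal A(W-X)\Pi_{\mathcal V_1}\|_{\rm op}\le\zeta$.*

*Proof.* Put $m=\max\{a,b\}$. Compress $\mathcal E(\Pi_{\mathcal U})$ to $\mathcal V$, and let $\mathcal V_0$ be the span of the eigenvectors with eigenvalue at most $2Qsa/m$. The compression has operator norm at most $s$ and trace at most $sa$. If $m=a$, the norm bound gives $\mathcal V_0=\mathcal V$. If $m=b$, the trace bound shows that $\mathcal V_0$ has codimension at most $b/(2Q)$ in $\mathcal V$. Define $\mathcal U_0\subseteq\mathcal U$ symmetrically, with threshold $2Qsb/m$ and codimension at most $a/(2Q)$.

Set
$$q=\Big\lceil\frac{128Q^2s}{\zeta^2m}\Big\rceil,\qquad\lambda=\delta=\zeta/4.$$
The stage trains $U=(u_1,\dots,u_q)$ with columns in $\mathcal U_0$ and $V=(v_1,\dots,v_q)$ with columns in $\mathcal V_0$, in orthonormal coordinates. It uses $\Phi(U,V)=\mathcal A^*(UV^\top)$ and weight decay $\lambda$. The number of parameters is at most $2mq\le257Q^2s/\zeta^2$.

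Let $\theta=(U,V)$ be legal and put $X=\Phi(\theta)$. Pairing the gradient with $\theta$ gives

$$\lambda\|\theta\|^2\le2\langle W-X,X\rangle+\delta\|\theta\|\le\tfrac12+\delta\|\theta\|.\tag{9}$$

Since $\delta\|\theta\|\le\frac\lambda2(\|\theta\|^2+1)$, we obtain $\|\theta\|^2\le2/\lambda=8/\zeta$.

Take unit vectors $u\in\mathcal U_0$ and $v\in\mathcal V_0$. Move column $l$ of $(U,V)$ in the direction $(u,\pm v)$. The Hessian condition in (2) reads

$$\|\mathcal A^*(uv_l^\top\pm u_lv^\top)\|^2\mp2u^\top\mathcal A(W-X)v+2\lambda\ge-2\delta.$$

Use both signs, apply $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, and average over $l$. This gives

$$|u^\top\mathcal A(W-X)v|\le\frac\zeta2+\frac{u^\top\mathcal E(VV^\top)u+v^\top\mathcal E(UU^\top)v}{q}.\tag{10}$$

By the choice of $\mathcal V_0$, the compression of $\mathcal E(VV^\top)$ to $\mathcal U_0$ has trace at most

$$\langle VV^\top,\mathcal E(\Pi_{\mathcal U})\rangle\le\frac8\zeta\cdot\frac{2Qsa}{m}.$$

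Hence at most $64Qsa/(q\zeta^2m)\le a/(2Q)$ of its eigenvalues exceed $q\zeta/4$. Let $\mathcal U_1$ be the span of the other eigenvectors, and define $\mathcal V_1$ symmetrically. The codimensions are as claimed. On these subspaces, the right side of (10) is at most $\zeta$. □

**Proof of Item (ii).** We use Lemma 4 with $Q=2\ell$ and $\zeta=\varepsilon/\ell$.

A *sweep* over a nonzero subspace $\mathcal U$ starts with $\mathcal V=\mathbb R^s$. It applies Lemma 4 to $(\mathcal U,\mathcal V)$, replaces $\mathcal V$ by the orthogonal complement of $\mathcal V_1$ in $\mathcal V$, and repeats until $\mathcal V=\{0\}$. The dimension at least halves each time, so a sweep has at most $\ell$ stages. The spaces $\mathcal V_1$ of a sweep form an orthogonal decomposition of $\mathbb R^s$. The intersection $\mathcal U_*$ of its spaces $\mathcal U_1$ has codimension at most $\ell\dim\mathcal U/Q=\frac12\dim\mathcal U$ in $\mathcal U$.

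The pipeline starts with $\mathcal U=\mathbb R^s$. It performs a sweep, replaces $\mathcal U$ by the orthogonal complement of $\mathcal U_*$ in $\mathcal U$, and repeats until $\mathcal U=\{0\}$. There are at most $\ell$ sweeps, and their spaces $\mathcal U_*$ also form an orthogonal decomposition of $\mathbb R^s$. If an answer violates $\|\theta\|^2\le8/\zeta$, which cannot happen on a legal run, the pipeline stops and outputs $0$. The budget is at most $1028\,s\ell^6/\varepsilon^2$.

Define
$$\hat B=\sum_{\text{stages}}\Pi_{\mathcal U_*}\mathcal A(X)\Pi_{\mathcal V_1},$$
where $\mathcal U_*$ belongs to the sweep that contains the stage. The matrix $\mathcal A(W)-\hat B$ splits into at most $\ell$ orthogonal row strips. Each strip splits into at most $\ell$ orthogonal column blocks of norm at most $\zeta$. Therefore
$$\|\mathcal A(W)-\hat B\|_{\rm op}\le\ell\zeta=\varepsilon.$$

The closed convex set $\{X:\|\mathcal A(X)-\hat B\|_{\rm op}\le\varepsilon\}$ thus contains $W$ on every legal run. The pipeline outputs its point $\hat W$ of least norm, or $0$ if the set is empty. Minimality gives $\langle W-\hat W,\hat W\rangle\ge0$, and hence $\|W-\hat W\|\le\|W\|\le1$. By (3), $\|W-\hat W\|_{\mathcal Y}\le3\varepsilon$.

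For every $Y\in\mathcal Y$ with $\|Y\|\le1$, it follows that
$$\|W-Y\|^2\ge\|W-\hat W\|^2+2\langle W-\hat W,\hat W-Y\rangle\ge\|W-\hat W\|^2-6\varepsilon.$$
The projection of $W$ onto a line through the origin has norm at most $1$, so such $Y$ suffice in the definition of $R_{\mathcal Y}(W)$. □

**Proof of Item (iii).** Apply Item (ii) with $5\varepsilon$ in place of $\varepsilon$. Bound $s$ by Item (i), and bound $\ell$ using $s\le N+1$. □

## B PROOF OF THEOREM 2

The first lemma is a standard fact about factorization with weight decay. We include its proof for completeness.

**Lemma 5.** *Let $W$ consist of matrices $W_1,\dots,W_b$. Consider the stage that fits each $W_j$ by $U_jV_j^\top$, with $\rho$ columns and weight decay $\lambda$. For every $\varepsilon>0$, there are $\lambda,\delta>0$ such that every legal answer for every $\|W\|\le1$ satisfies*
$$\sum_j\|U_jV_j^\top-W_j\|^2\le\sum_j\sum_{l>\rho}\sigma_l^2(W_j)+\varepsilon.$$

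*Proof.* First consider an exact second-order stationary point. The loss separates over blocks, so we examine one block and drop the index $j$. With $R=W-UV^\top$, stationarity gives $RV=\lambda U$ and $R^\top U=\lambda V$. Hence $U^\top U=V^\top V$.

After a common rotation, the columns of $U$ and $V$ are $\sqrt{s_l}\,u_l$ and $\sqrt{s_l}\,v_l$, with $s_1\ge\dots\ge s_\rho\ge0$. The vectors with $s_l>0$ form two orthonormal systems, and they satisfy $Rv_l=\lambda u_l$ and $R^\top u_l=\lambda v_l$. Therefore
$$W=\sum_{s_l>0}(s_l+\lambda)u_lv_l^\top+R_\perp,$$
where the column and row spaces of $R_\perp$ are orthogonal to these $u_l$ and $v_l$, respectively.

If $R_\perp\ne0$, move the last columns of $U$ and $V$ along its top singular pair. The second derivative is $2s_\rho-2\|R_\perp\|_{\rm op}+2\lambda$, so $\|R_\perp\|_{\rm op}\le s_\rho+\lambda$. Thus the numbers $s_l+\lambda$ with $s_l>0$ are the largest singular values of $W$. If there are fewer than $\rho$ of them, all the others are at most $\lambda$. In either case,
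$$\|R\|^2\le\sum_{l>\rho}\sigma_l^2(W)+\rho\lambda^2.$$

Choose $\lambda$ with $b\rho\lambda^2\le\varepsilon/2$. As in (9), legal answers with $\delta\le1$ lie in a fixed bounded set. If the claim failed along a sequence $\delta\to0$, a subsequence of the targets and answers would converge. The limit would be an exact second-order stationary point with excess error at least $\varepsilon$, a contradiction. □

**Lemma 6.** *Let $Y$ be given by (4), with independent standard Gaussian entries in all factors. Then $\mathbb E[YY^\top]=(M/N)I_N$ as a vector in $\mathbb R^N$, and $\mathbb E\|Y\|\ge3^{-k}\sqrt M$. Moreover, every pencil $\mathcal A$ of size at most $M$ satisfies*
$$\mathbb E\|\mathcal A(Y)\|_{\rm op}\le3^{-k}\sqrt{GM\,v(\mathcal A)/\mu}.$$

*Proof.* The sets $I_f$ cover $\mathcal I$, so different assignments $\alpha$ give different multilinear monomials in (4). These monomials are orthonormal, which proves the first claim. By Jensen's inequality and (5),
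$$\mathbb E\|Y\|\ge\Big(\sum_\omega(\mathbb E|Y_\omega|)^2\Big)^{1/2}\ge3^{-k}\sqrt M.$$

For $n_1\times n_2$ matrices $B_j$ and independent standard Gaussians $g_j$, the noncommutative Khintchine inequality (Tropp, 2015, Theorem 4.1.1) states that

$$\mathbb E\Big\|\sum_jg_jB_j\Big\|_{\rm op}\le\sqrt{2\log(n_1+n_2)}\ \max\Big\{\Big\|\sum_jB_jB_j^\top\Big\|_{\rm op}^{1/2},\ \Big\|\sum_jB_j^\top B_j\Big\|_{\rm op}^{1/2}\Big\}.$$

The two quantities in the maximum are the norms of the block row and the block column formed by the $B_j$. Bound the maximum by the sum, and apply the inequality to one factor $X^f$ at a time, conditionally on the others. Each application moves the index of that factor to the block rows or to the block columns. All matrices that arise have at most $M^{k+1}$ rows and columns. With $\Gamma=(k+1)\log(2M)$, we obtain

$$\mathbb E\|\mathcal A(Y)\|_{\rm op}\le(2\Gamma)^{k/2}\sum_{S\subseteq[k]}\|T_S\|_{\rm op}.\tag{11}$$

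Here $T_S$ has block rows indexed by the entries of the factors in $S$, one entry per factor, and block columns indexed likewise by the other factors. A block equals $A_\omega=\mathcal A(e_\omega)$ if the $k$ chosen entries are restrictions of one assignment with output part $\omega$. Otherwise the block is zero.

Delete the inconsistent block rows and columns, which vanish. The remaining rows are indexed by assignments to $I$, and the remaining columns by assignments to $I'$. The matrix is block diagonal over assignments to $I\cap I'$.

Each diagonal block is the Kronecker product of an all-ones matrix and an $m_S\times m'_S$ array of matrices $A_\omega$ with distinct $\omega$. The all-ones matrix is indexed by the non-output indices that occur on only one side, so its squared norm is $M/(N\rho_S)$. Every block row and every block column of the array has squared norm at most $v(\mathcal A)$. Hence the array has squared norm at most $\min\{m_S,m'_S\}\,v(\mathcal A)$. Since $N=b_Sm_Sm'_S$,

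$$\|T_S\|_{\rm op}^2\le\frac{M\,v(\mathcal A)}{b_S\rho_S\max\{m_S,m'_S\}}\le\frac{M\,v(\mathcal A)}{\mu}.$$

Insert this into (11), and note that $2^k(2\Gamma)^{k/2}=3^{-k}\sqrt G$. □

**Proof of Item (i).** Take a cut $S$ that attains $\mu$, and split $W$ into the corresponding $b_S$ matrices $W_j$. Every member of $\mathcal Y$ has blocks of rank at most $\rho_S$. By Cauchy–Schwarz,
$$\|W\|_{\mathcal Y}\le\sqrt{b_S\rho_S}\,\max_j\|W_j\|_{\rm op}.$$
The pencil $\sqrt{b_S\rho_S}\bigoplus_j\operatorname{dil}(W_j)$ has size at most $2\mu$ and variance $\mu$. This proves the upper bound.

For the lower bound, let $\mathcal A$ attain $s=\operatorname{sd}_\varepsilon(\mathcal Y)$. We may assume $s\le M$, since $\mu\le N\le M$. For $Y\in\mathcal Y$, inequality (3) gives $\|Y\|\le2\|\mathcal A(Y)\|_{\rm op}$. Taking expectations and using Lemma 6 gives $1\le2\sqrt{Gs/\mu}$. □

**Proof of Item (ii).** Apply Lemma 5 to the same blocks with $\rho=\rho_S$. By the Eckart–Young theorem, the sum of the discarded squared singular values is at most $R_{\mathcal Y}(W)$. The stage has $b_S\rho_S(m_S+m'_S)\le2\mu$ parameters. It is two-factor: stack the $U_j$ into $U$ and the $V_j$ into $V$, and let $\mathcal L$ extract the diagonal blocks of $UV^\top$. □

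**Proof of Item (iii).** With $\Lambda$ as in Lemma 3, we have $\kappa=400G\Lambda/\mu$. The assumption $\kappa<1$ implies $P\le M$. Apply Lemma 3 with
$$\eta=\tfrac12\sqrt\kappa=10\sqrt{G\Lambda/\mu}.$$
For the Gaussian $Y$ of Lemma 6, using $N\ge\mu$,

$$\eta\,\mathbb E\|\mathcal A(Y)\|_{\rm op}\le4\cdot3^{-k}\sqrt{GM\Lambda/\mu},\qquad\mathbb E\|\Pi_{F^\perp}Y\|\le\sqrt{17M\Lambda/\mu}.$$

Since $3^{-k}\sqrt G\ge1$ and $4+\sqrt{17}<10$, these two quantities sum to less than $\eta\,3^{-k}\sqrt M\le\eta\,\mathbb E\|Y\|$. Some realization therefore satisfies
$$\eta\|\mathcal A(Y)\|_{\rm op}+\|\Pi_{F^\perp}Y\|<\eta\|Y\|.$$
Scale it so that $\|Y\|=1$. Then $\|\mathcal A(Y)\|_{\rm op}<1$ and $\|\Pi_{F^\perp}Y\|<\eta$.

Put $\tau=\sqrt{1-\eta^2}$ and $W=W_0+\tau\Pi_FY$. The run from Lemma 3 is legal for $W$, and $\|W\|^2\le\eta^2+\tau^2=1$. Since $\tau Y\in\mathcal Y$,
$$R_{\mathcal Y}(W)\le\|W-\tau Y\|^2\le(2\eta)^2=\kappa.$$
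Finally, $\hat W$ and $W_0$ are orthogonal to $F$, so
$$\|\hat W-W\|^2\ge\tau^2\|\Pi_FY\|^2\ge(1-\eta^2)^2\ge1-\kappa.\qquad\square$$
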